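# The Price of Statelessness: Exact Low-Distortion Rates for One-Round Gradient Aggregation under Unbounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-bit gradient communication usually relies on a model-sized buffer on every node, which conflicts with sharded training. We study what can be done with no buffer. Each of $N$ nodes sends one message about its gradient, and a receiver estimates the sum. The sum is bounded, but the individual gradients are arbitrary. For every $N\ge2$ and every $\epsilon\in(0,1)$ with $\epsilon\ln(eN/\epsilon)\le1/3000$, we prove that normalized mean squared error $\epsilon$ is achievable in high dimension with $b_1,\dots,b_N$ bits per coordinate if and only if $\sum_i4^{-b_i}\le\epsilon$. In this range, heterogeneity costs exactly $\frac12\log_2N$ bits per node and coordinate. The converse allows arbitrary encoders, decoders and shared randomness. For $N$ above a very large absolute constant, we determine the optimal average rate at every distortion. For every $N\ge3$, we give an explicit lower bound at every distortion. The same results hold for Gaussian sources in the limit of strong correlation. In that limit and at low distortion, the lattice code of Krithivasan and Pradhan is therefore exactly optimal, which closes the one-bit gap left by Wagner's converse.

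## 1 Introduction

Large models are trained on many nodes, and exchanging gradients takes a large share of the training time. The standard remedy is to quantize each local gradient to a few bits per coordinate.

To protect accuracy, most methods keep state. Error feedback [2] stores the last quantization error. DIANA [3] and EF21 [4] store an estimate of each local gradient, which lets them tolerate heterogeneous data. Xie, Lin, Toh and Zhou [1] point out that such state fits poorly with sharding, whose purpose is to avoid model-sized arrays on every node. Their adaptor LoCo shrinks the buffer to 8 bits per parameter. It also sends every message directly to the owner of a shard, so that low-bit numbers are never added and cannot overflow. The buffer, however, still has the size of the model.

This raises a basic question. *How many bits does an adaptor need if it keeps no state and assumes nothing about how the local gradients differ?*

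For independent Gaussian gradients, relative error $\epsilon$ takes $\frac12\log_2(1/\epsilon)$ bits per coordinate. With heterogeneous data, the local gradients can be much larger than their sum, and ordinary quantization needs more and more bits. Modular arithmetic avoids this, because wrap-arounds cancel in the sum. The resulting lattice code [6] uses $\frac12\log_2(N/\epsilon)$ bits. To our knowledge, its optimality was open even for two nodes, where the known converse leaves a gap of one bit [7].

**Contribution.** Our results concern one round of simultaneous messages, in the limit of large dimension.

1. For every $N\ge2$ and $\epsilon\ln(eN/\epsilon)\le1/3000$, we determine the whole rate region (Theorem 1). A receiver that sees every message can do no better than one that only forms a modular sum.
2. For sufficiently large $N$, we determine the optimal average rate at every distortion. For all $N\ge3$, we give an explicit lower bound at every distortion (Theorem 2). With 128 senders and 4 bits, the optimal worst-case error lies between $0.284$ and $0.300$, against $0.004$ for independent Gaussian gradients.
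3. The converses already hold for Gaussian gradients as their heterogeneity tends to infinity, uniformly in the dimension (Theorem 3). This solves the Gaussian analogue of the Körner–Marton problem at low distortion, in the limit of strong correlation.

The code is essentially known. The converses are the new part.

## 2 Preliminary and Related Work

### 2.1 Gradient Aggregation in Sharded Training

Fix one shard. Node $i\in[N]$ holds $g_i\in\mathbb R^d$, and the owner of the shard needs $S=\sum_ig_i$. A *stateless adaptor* with rates $b=(b_1,\dots,b_N)$ consists of measurable maps
$$M_i=\mathrm{enc}_i(g_i,\Theta),\qquad \hat S=\mathrm{dec}(M_1,\dots,M_N,\Theta).$$
Here $M_i$ takes at most $2^{b_id}$ values, and $\Theta$ is a shared random seed independent of the gradients. The *error* is $\mathbb E|\hat S-S|^2/d$. This is the all-to-all pattern of [1], with no restriction on computation.

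### 2.2 Communication-efficient Training

Stateless quantizers such as QSGD [10] and those of [11] have errors that scale with the norms of the local gradients. Lattice quantization [12], modulo quantization [13] and correlated quantization [14] replace these norms by the distances between the nodes' vectors. All of these guarantees deteriorate as heterogeneity grows. Wrap-around of the sum has been used in secure aggregation [15].

### 2.3 Distributed Compression of a Sum

Körner and Marton [5] showed that linear codes are optimal for the lossless modulo-two sum of a symmetric binary pair. Krithivasan and Pradhan [6] gave the lossy Gaussian analogue, using nested lattices. Wagner [7] improved their scheme in some regimes. He also showed that, for the difference of two positively correlated sources, the original scheme is within one bit of the rate region. Further gap bounds appear in [8]. For the sum of two positively correlated sources, unstructured codes are optimal [9].

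### 2.4 Challenges in Proving a Sharp Converse

**Independent errors.** Revealing all the other gradients to the receiver gives only $b_i\ge\frac12\log_2(1/\epsilon)$. The factor $N$ arises because the nodes' quantization errors add up. An arbitrary code has no evident quantization errors, so we define them by projecting the decoder's output onto functions of single inputs. This follows the projection arguments behind Fisher information inequalities [16], [17].

**Shared errors.** Some error can be common to all nodes, as when everyone drops the same coordinate. We control it by measuring the information in a message at each noise scale. A related accounting over scales appears in streaming lower bounds [18].

**The last fraction of a bit.** These two steps give a bound that falls short by about $\epsilon/2$ nats. The missing information is what a message reveals about the *other* nodes' quantization errors, and it could be small if those errors were far from Gaussian. We show that a non-Gaussian error costs its own node at least as much at fine scales as it saves the other nodes at coarse scales. This step uses Talagrand's inequality [19], which Polyanskiy and Wu [20] also used to prove a converse.

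## 3 Wrap-Around Communication Adaptor

Algorithm 1 is a hashing version of the codes in [5], [6]. We include it because we need a guarantee for worst-case inputs.

### 3.1 Parameters and Algorithm

Let $\epsilon'=\sum_i4^{-b_i}<1$. Put $Q=\epsilon'/(1-\epsilon')$ and $q_i=4^{-b_i}(1+Q)$, so that $\sum_iq_i=Q$. For a large scale $s$, define
$$\mathcal B(\rho)=\{y\in\mathbb Z^d:|y|\le\rho\sqrt d\},\qquad \mathcal B_i=\mathcal B(s\sqrt{q_i}),\qquad \mathcal B_0=\mathcal B(\rho_0),$$
where $\rho_0=s\sqrt{1+Q}+N$. Let $p$ be the least prime above $2\rho_0\sqrt d$, and let $n$ be the least integer with $p^n\ge d|\mathcal B_0|$.

The seed contains a uniform matrix $\mathsf H\in\mathbb F_p^{n\times d}$. For each node $i$, it also contains $\lceil dp^n/|\mathcal B_i|\rceil$ independent uniform codewords $C_{i,m}\in\mathbb F_p^n$. A point $y\in\mathcal B_0$ is *isolated* if no other point of $\mathcal B_0$ has the hash $\mathsf Hy$.

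> **Algorithm 1: Wrap-around adaptor**
>
> **Step 1. Hashing.** Node $i$ computes $z_i=\mathrm{round}(sg_i)$ and $\mathsf Hz_i$ modulo $p$.
>
> **Step 2. Quantization.** It sends the first index $m_i$ such that $C_{i,m_i}=\mathsf H(z_i+e_i)$ for an isolated $e_i\in\mathcal B_i$. If there is none, it sends $1$.
>
> **Step 3. Aggregation.** The receiver finds the isolated $y\in\mathcal B_0$ with $\mathsf Hy=\sum_iC_{i,m_i}$ and outputs $y/(s(1+Q))$. If there is none, it outputs $0$.

### 3.2 Discussion

The receiver never recovers an individual gradient, so their sizes do not matter. The rate $\frac12\log_2\frac{1+Q}{q_i}$ compares the range of the noisy sum with the resolution of node $i$. The algorithm serves as an existence proof and is not computationally efficient.

## 4 Optimality Guarantee

We use two input models.

**Assumption 1 (Bounded sum).** The inputs are arbitrary subject to $|\sum_ig_i|^2\le d$. The error is the worst case over such inputs.

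**Assumption 2 (Gaussian heterogeneity).** The inputs are $X_i=S/N+\zeta(G_i-\bar G)$. Here $S,G_1,\dots,G_N$ are independent $\mathcal N(0,I_d)$ vectors, and $\bar G$ is the mean of the $G_i$.

In Assumption 2, the inputs are independent when $\zeta^2=1/N$. A larger $\zeta$ adds offsets that cancel in the sum.

We call $(b,\epsilon)$ *achievable* if, for every $\nu>0$ and all large $d$, some adaptor has rates $b_i+\nu$ and error at most $\epsilon+\nu$. Let $\mathcal R(\epsilon)$ and $\mathcal R_\zeta(\epsilon)$ be the sets of achievable $b$ under Assumptions 1 and 2. Let $b_N(\epsilon)$ and $b_{N,\zeta}(\epsilon)$ be the least average rates in these sets.

### 4.1 The Exact Rate Region

**Theorem 1 (Rate region).** *Let $N\ge2$ and $\epsilon\in(0,1)$ satisfy*
$$\epsilon\ln(eN/\epsilon)\le1/3000.\tag{1}$$
*Then*
$$\mathcal R(\epsilon)=\Big\{b:\ \sum_{i=1}^N4^{-b_i}\le\epsilon\Big\},\qquad b_N(\epsilon)=\frac12\log_2\frac N\epsilon .$$

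Analyses of SGD often assume an unbiased adaptor with error $\omega$. Dividing its output by $1+\omega$ gives error at most $\omega/(1+\omega)$. Hence, if $\epsilon=N4^{-b}<1$ satisfies (1), unbiased stateless $b$-bit adaptors under Assumption 1 must have $\omega\ge N/(4^b-N)$ in the limit of large dimension.

### 4.2 All Distortions

Let $\bar\epsilon_N\in(0,1)$ solve $1/x-1=\ln(N/x)$. Then $\bar\epsilon_N\sim1/\ln N$ as $N\to\infty$. Define
$$\Phi_N(\epsilon)=\begin{cases}\frac12\log_2(N/\epsilon),&\epsilon\le\bar\epsilon_N,\\[2pt] \dfrac{1-\epsilon}{2\bar\epsilon_N\ln2},&\bar\epsilon_N\le\epsilon\le1.\end{cases}$$
The second piece is the tangent to the first that passes through $(1,0)$. Let $\Psi_N$ be the lower convex envelope on $(0,1]$ of
$$f_N(x)=\tfrac12\log_2\big(1+N(1-x)/x\big).$$

**Theorem 2 (Rate–distortion function).** *For all $N\ge2$ and $\epsilon\in(0,1)$, we have $b_N(\epsilon)\le\Phi_N(\epsilon)$. Moreover:*

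*(a) There is an absolute constant $N_0$ such that $b_N(\epsilon)=\Phi_N(\epsilon)$ for all $N\ge N_0$ and all $\epsilon\in(0,1)$.*

*(b) For all $N\ge3$ and all $\epsilon\in(0,1)$, we have $b_N(\epsilon)\ge\Psi_N(\epsilon)$.*

For a fixed bit width $b$, the best error is therefore $1-(2b+o(1))/\log_2N$ as $N\to\infty$. It is attained by dropping most coordinates and sending the rest accurately. The $N_0$ given by our proof is astronomically large, so part (b) is the one to use at practical sizes.

### 4.3 Gaussian Gradients

**Theorem 3 (Strong-correlation limit).** *For all $\zeta$ and $\epsilon\in(0,1)$, we have $\mathcal R(\epsilon)\subseteq\mathcal R_\zeta(\epsilon)$. Moreover:*

*(a) If $N\ge2$, condition (1) holds and $\sum_i4^{-b_i}>\epsilon$, then $b\notin\mathcal R_\zeta(\epsilon)$ for all large $\zeta$.*

*(b) If $N\ge N_0$, then $\lim_{\zeta\to\infty}b_{N,\zeta}(\epsilon)=\Phi_N(\epsilon)$.*

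*(c) If $N\ge3$, then $\liminf_{\zeta\to\infty}b_{N,\zeta}(\epsilon)\ge\Psi_N(\epsilon)$.*

For $N=2$, the pair $(X_1,-X_2)$ is a symmetric Gaussian pair whose correlation tends to $1$, and $S$ is its difference. This is the setting of [6], [7]. The dimension tends to infinity before the correlation tends to $1$.

### 4.4 Comparison of the Bounds

Table 1 evaluates the formulas of Theorem 2 at the 4-bit width used in [1].

**Table 1.** Optimal error of a stateless adaptor with 4 bits per coordinate.

| Senders $N$ | Independent Gaussian gradients | Assumption 1, lower bound | Assumption 1, upper bound |
|---|---|---|---|
| 32 | 0.004 | 0.111 | 0.125 |
| 128 | 0.004 | 0.284 | 0.300 |
| 1024 | 0.004 | 0.452 | 0.460 |

The last two columns are worst-case figures. When all nodes sample from one data distribution, the independent case is the relevant benchmark.

## 5 Conclusion

At low distortion, one round of stateless aggregation under unbounded heterogeneity costs exactly $\frac12\log_2N$ more bits per node and coordinate than aggregation of independent Gaussian gradients. Wrap-around coding attains this rate.

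Three questions remain open. We do not determine the exact rate when $N<N_0$ and (1) fails. We do not determine it at a fixed finite $\zeta$. Our bounds also do not cover multi-round methods that store information about individual gradients.

---

# Supplementary Material

Appendix A states the auxiliary lemmas and derives the theorems from them. Appendix B proves the lemmas.

From here on, entropies and the functions $\Phi_N,\Psi_N,f_N$ are measured in nats. We extend $\Phi_N$ and $\Psi_N$ by zero beyond $1$. They remain convex, continuous and non-increasing.

We use three published facts.

**(F1) Mehler's formula [21].** Let $Y,Y'$ be jointly Gaussian standard vectors whose coordinate pairs are i.i.d. with correlation $\rho$. Every $f\in L^2$ is an orthogonal sum of components $f^{(k)}$ of Hermite degree $k$, and $\mathbb E[f^{(k)}(Y)\mid Y']=\rho^kf^{(k)}(Y')$.

**(F2) I-MMSE [22].** If $\mathbb E|X|^2<\infty$ and $G$ is an independent standard Gaussian vector, then $\frac{d}{d\lambda}I(X;\sqrt\lambda X+G)=\frac12\mathrm{mmse}(X\mid\sqrt\lambda X+G)$.

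**(F3) Talagrand's inequality [19].** If $\Gamma=\mathcal N(0,\mathrm{diag}(\eta_c))$, then $W_2^2(\mu,\Gamma)\le2(\max_c\eta_c)\,\mathrm{KL}(\mu\|\Gamma)$ for every law $\mu$.

## Appendix A: Detailed Theoretical Analysis

### A.1 Auxiliary Lemmas

**Conventions.** We work under Assumption 2 with deterministic encoders, and write $X=(X_1,\dots,X_N)$ and $M=(M_1,\dots,M_N)$. The subscript $-i$ omits node $i$. For scalar random variables, $\langle f,g\rangle=\mathbb Efg$ and $\|f\|^2=\mathbb Ef^2$. Fix
$$x_*=1/3000,\qquad\tau=1/320,\qquad u_0=1/8.$$
Also fix $\kappa\in(0,x_*]$ and positive weights $w_i$ with sum $1$. Write $H(w)=-\sum_iw_i\ln w_i$.

The symbol $o(1)$ denotes a term bounded in absolute value by a function of $(N,w,\kappa,\zeta)$ that tends to $0$ as $\zeta\to\infty$. **It is uniform in the dimension, the encoders, the coordinate and the scale $u$.**

Per coordinate, $X_i$ has variance $\sigma^2$, two inputs have correlation $\varrho$, and $X_i$ has variance $v$ given $X_{-i}$, where
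$$\sigma^2=\frac1{N^2}+\zeta^2\Big(1-\frac1N\Big),\qquad\varrho=-\frac{1-1/(N\sigma^2)}{N-1},\qquad\frac1v=1+\frac{1-1/N}{\zeta^2}.$$
We take $\zeta$ large enough that $\sigma^2\ge2$, $v\ge3/4$ and $\zeta^2\ge N$.

**The decoder.** Let $\hat S=\mathbb E[S\mid M]$. A common rotation of the inputs preserves their law. We may therefore assume that the covariance of $S-\hat S$ is diagonal, with entries $x_c\in[0,1]$. Then $\mathbb E\hat SS^\top=\mathbb E\hat S\hat S^\top=\mathrm{diag}(1-x_c)$.

Call a coordinate $c$ *active* if $x_c\le1-\kappa$, and *good* if $x_c\le x_*$. Let $\mathcal G$ be the set of good coordinates. For active $c$, put
$$\phi_c=\frac{\hat S_c}{1-x_c},\qquad\xi_c=\phi_c-S_c,\qquad Q_c=\frac{x_c}{1-x_c}.$$
Then $\xi_c$ is centered and orthogonal to every coordinate of $S$. Also $\|\xi_c\|^2=Q_c$ and $\|\phi_c\|^2=1+Q_c\le1/\kappa$. We drop the index $c$ when it is clear.

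**Noisy views.** Fix a node $i$ and let
$$B_v=X_i-\mathbb E[X_i\mid X_{-i}]=S-\mathbb E[S\mid X_{-i}].$$
Thus $\|B_{v,c}-S_c\|^2=1-v=o(1)$. Using an independent Brownian bridge, extend $B_v$ to a Brownian motion $(B_u)_{0\le u\le v}$ independent of $X_{-i}$. Put $V_u=X_i-B_u$. Then
$$B_u\text{ is independent of }(V_u,X_{-i}).\tag{2}$$
The squared correlation of $X_i$ and $V_u$ is $1-u/\sigma^2$. Define the orthogonal projections
$$P_uf=\mathbb E[f\mid V_u],\qquad\Pi_uf=\mathbb E[f\mid X_i,V_u]-P_uf,\qquad T_uf=\mathbb E[f\mid X_i,V_u]-\mathbb E[f\mid X_i].$$
All these objects depend on $i$.

**Lemma 1 (Noisy views).** *Let $0<u\le v$ and let $c$ be active.*

*(a) $\Pi_u$ annihilates functions of $X_{-i}$. The variable $\Pi_u\phi_c=B_{u,c}+\Pi_u\xi_c$ is a function of $(M_i,V_u)$, and $\langle B_{u,c},\Pi_u\xi_c\rangle=o(1)$.*

*(b) For every square-integrable function $f$ of $X$, we have $T_uf=T_u\mathbb E[f\mid X_i,S]$ and $\|T_uf\|^2\le(u/v)\|f\|^2$.*

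**Quantization errors.** Call a Hermite degree $k$ *high* if $k\ge10\sigma^2$, and *low* otherwise. Let $\mathcal H_i$ be the space of square-integrable functions of $X_i$ with only high degrees. Put $\theta_k=(N-1)|\varrho|^k$. By (F1) and the inequality $2ab\le a^2+b^2$, any functions $f_i$ of $X_i$ satisfy
$$\sum_{i\ne j}|\langle f_i,f_j\rangle|\le\sum_i\sum_k\theta_k\|f_i^{(k)}\|^2.\tag{3}$$
For high $k$,
$$\theta_k\le e^{-k/(2\sigma^2)}\le e^{-5}.\tag{4}$$
For $N=2$ this follows from $|\varrho|=1-1/(2\sigma^2)$. For $N\ge3$ it follows from $\theta_k\le2^{1-k}\le e^{-k/4}$.

By (3) and (4), the sum $\mathcal H_1+\dots+\mathcal H_N$ is direct and closed. Projecting $\xi=\xi_c$ onto it gives
$$\xi=\sum_iA_i+r,\qquad A_i\in\mathcal H_i,\qquad r\perp\mathcal H_1,\dots,\mathcal H_N.\tag{5}$$
The term $A_i$ plays the role of node $i$'s quantization error. Define
$$\gamma_i=\sum_k\theta_k\|A_i^{(k)}\|^2,\qquad\gamma=\sum_i\gamma_i,\qquad a_i=\|A_i\|^2-2\gamma_i\ge0,\qquad\Delta=Q-\sum_ia_i,$$
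$$\delta_i=\big\|\mathbb E[r\mid X_i,S]-\mathbb E[r\mid S]\big\|^2,\qquad\chi_i(u)=36u\delta_i+8u^2\Delta,\qquad\ell_i(u)=\|P_uA_i\|^2.$$

**Lemma 2 (Splitting the error).** *For an active coordinate, $\gamma+\|r\|^2\le\Delta\le Q$ and $\sum_i\delta_i\le2\Delta$. For $0<u\le u_0$,*
$$\|\Pi_u\xi\|^2\le a_i-\tfrac14\ell_i(u)+\chi_i(u)+o(1),\tag{6}$$
$$\|\Pi_u\xi-A_i\|^2\le2\ell_i(u)+2\chi_i(u)+o(1).\tag{7}$$

**Three ranges of scales.** Put $t_i=\tau w_i$. Since $M_i$ is a function of $X_i$,
$$H(M_i)=I(M_i;X_i\mid V_{t_i})+\big[I(M_i;V_{t_i})-I(M_i;V_{u_0})\big]+I(M_i;V_{u_0}).\tag{8}$$
We call these the fine, middle and coarse terms.

**Lemma 3 (Middle scales).** *Let $0<t<t'\le v$, where $t$ depends only on $(N,w,\kappa)$. Then*
$$I(M_i;V_t)-I(M_i;V_{t'})\ge\sum_{c\text{ active}}\frac12\int_t^{t'}\frac{du}{u+\|\Pi_u\xi_c\|^2}-o(1)d.$$

For good $c$, define
$$\bar Q_c=Q_c+\kappa,\qquad q_{i,c}=w_i\bar Q_c,\qquad\beta_c=\frac{\bar Q_c}\tau=\frac{q_{i,c}}{t_i},\qquad\eta_{i,c}=q_{i,c}(1+\beta_c).$$
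Then $\bar Q_c\le1/1000$, $\beta_c\le1$ and $w_i\kappa\le\eta_{i,c}\le w_i/500$. Let
$$Y_i=(A_{i,c}-\beta_cB_{t_i,c})_{c\in\mathcal G},\qquad\Gamma_i=\mathcal N\big(0,\mathrm{diag}(\eta_{i,c})_{c\in\mathcal G}\big).$$
We measure how far node $i$'s error is from Gaussian by
$$\mathcal W_i=\mathbb E\,W_2^2\big(\mathrm{Law}(Y_i\mid M_i,V_{t_i}),\Gamma_i\big).$$

**Lemma 4 (Fine scales).**
$$w_iI(M_i;X_i\mid V_{t_i})\ge\mathcal W_i+\sum_{c\in\mathcal G}\Big[\frac{w_i}2\ln\frac{t_i+q_i}{q_i}+w_i\frac{q_i-a_i}{2\eta_i}-\frac{\chi_i(t_i)}{\bar Q}\Big]-o(1)d.$$

**Lemma 5 (Coarse scales).**
$$I(M_i;V_{u_0})\ge\sum_{c\in\mathcal G}\Big[\frac12\ln\frac{1+Q}{u_0+a_i}-20\Delta\Big]-\sum_{j\ne i}\mathcal W_j-o(1)d.$$

### A.2 The Main Inequality

For an active coordinate, put
$$J_{i,c}=\frac12\int_{t_i}^{u_0}\frac{du}{u+a_i+\chi_i(u)}\ge0.$$

**Proposition 6.**
$$\sum_iw_iH(M_i)\ge\sum_{c\in\mathcal G}\frac{H(w)-\ln(x_c+\kappa)}2+\sum_{\substack{c\text{ active}\\c\notin\mathcal G}}\sum_iw_iJ_{i,c}-o(1)d.$$

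*Proof.* By Lemma 3 and (6), the middle term of (8) is at least $\sum_{c\text{ active}}J_{i,c}-o(1)d$. For good $c$, the inequality $\frac1{u+a+\chi}\ge\frac1{u+a}-\frac\chi{u^2}$ gives
$$J_{i,c}\ge\frac12\ln\frac{u_0+a_i}{t_i+a_i}-18\delta_i\ln\frac1{t_i}-\frac\Delta2.$$
Multiply (8) by $w_i$, sum over $i$, and apply Lemmas 4 and 5. The transport terms contribute
$$\sum_i\mathcal W_i-\sum_iw_i\sum_{j\ne i}\mathcal W_j\ge0.$$
Each good coordinate contributes at least
$$\sum_i\frac{w_i}2\Big[\ln\frac{1+Q}{q_i}+\ln\frac{t_i+q_i}{t_i+a_i}+\frac{q_i-a_i}{\eta_i}\Big]-\frac{\sum_i\chi_i(t_i)}{\bar Q}-18\sum_iw_i\delta_i\ln\frac1{t_i}-21\Delta.\tag{9}$$
We have $\ln\frac{t_i+q_i}{t_i+a_i}\ge\frac{q_i-a_i}{t_i+q_i}$ and $\frac1{\eta_i}+\frac1{t_i+q_i}=\frac1{q_i}$. Since $q_i=w_i\bar Q$, the first sum in (9) is at least
$$\frac12\Big(H(w)+\ln\frac{1+Q}{\bar Q}\Big)+\frac{\bar Q-\sum_ia_i}{2\bar Q}\ \ge\ \frac{H(w)-\ln(x_c+\kappa)}2+\frac\Delta{2\bar Q}.$$
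By Lemma 2, $\sum_i\chi_i(t_i)\le(72\tau+8\tau^2)\Delta\le\Delta/4$. Also $w_i\ln(1/t_i)\le\ln320\le6$, so the third term of (9) is at least $-216\Delta$. The terms involving $\Delta$ therefore total at least
$$\Big(\frac1{4\bar Q}-237\Big)\Delta\ge(250-237)\Delta\ge0.\qquad\square$$

### A.3 Achievability

**Algorithm 1.** We show that $\epsilon'=\sum_i4^{-b_i}\le\epsilon<1$ implies $b\in\mathcal R(\epsilon)$. The notation is that of Section 3. We let $d\to\infty$ first and $s\to\infty$ afterwards.

Comparing integer points with unit cubes gives
$$\frac{|\mathcal B_0|}{|\mathcal B_i|}\le\Big(\frac{\rho_0+1/2}{s\sqrt{q_i}-1/2}\Big)^d.$$
Node $i$ sends $\log_2(|\mathcal B_0|/|\mathcal B_i|)+O(\log d)$ bits. Its limiting rate is thus at most $\frac12\log_2\frac{1+Q}{q_i}=b_i$.

Distinct points of $\mathcal B_0$ differ modulo $p$, so their hashes agree with probability $p^{-n}$. A fixed point is therefore isolated with probability at least $1-1/d$. By Markov's inequality, with probability tending to one, at most a $d^{-1/2}$ fraction of each $\mathcal B_i$ is not isolated.

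Given such an $\mathsf H$, Step 2 fails at a given node with probability at most $e^{-d/2}$. On success, the $e_i$ are independent and uniform on the isolated points of $\mathcal B_i$. So, with probability tending to one, they can be coupled to equal vectors $e_i^*$ that are uniform on $\mathcal B_i$ and independent of each other and of $\mathsf H$.

By symmetry, $e_i^*$ is centered with covariance at most $s^2q_iI$. The cross terms in $|sS+\sum_ie_i^*|^2$ therefore have mean zero and variance $O(d)$. Also $|\sum_iz_i-sS|\le N\sqrt d/2$. Hence $y=\sum_i(z_i+e_i^*)$ lies in $\mathcal B_0$ with probability tending to one. Since $y$ is independent of $\mathsf H$, it is also isolated with probability tending to one. On these events Step 3 finds $y$, and
$$\hat S-S=\frac{s^{-1}\sum_ie_i^*-QS}{1+Q}+\frac{\sum_iz_i-sS}{s(1+Q)}.$$
The first term has mean square at most $(Q+Q^2)d/(1+Q)^2=\epsilon'd$. The second has norm at most $N\sqrt d/(2s)$. The output always has norm $O(\sqrt d)$, so failures add a vanishing amount to the error. All these bounds are uniform in the inputs.

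**The linear part of $\Phi_N$.** Let $\epsilon>\bar\epsilon_N$ and $\alpha=(1-\epsilon)/(1-\bar\epsilon_N)$. Apply a shared uniformly random rotation and keep $\lceil\alpha d\rceil$ coordinates. For any $\nu>0$, the kept part of $S$ has squared norm at most $(1+\nu)\alpha d$ with probability tending to one. Rescale it and run Algorithm 1 with equal rates and error $\bar\epsilon_N$. The limiting error is at most $\alpha\bar\epsilon_N+1-\alpha=\epsilon$. The rate is $\frac\alpha2\ln(N/\bar\epsilon_N)=\Phi_N(\epsilon)$. Thus $b_N\le\Phi_N$.

**From Assumption 1 to Assumption 2.** Take an adaptor for Assumption 1 and project its output onto the ball of radius $\sqrt d$. Apply it to the inputs $X_i/\sqrt{1+\nu}$ and scale the output back. The event $|S|^2>(1+\nu)d$ adds a vanishing amount to the error. Hence $\mathcal R(\epsilon)\subseteq\mathcal R_\zeta(\epsilon)$.

### A.4 Converses

It remains to prove the lower bounds in Theorem 3. Theorems 1 and 2 then follow from Section A.3. The value of $b_N$ in Theorem 1 follows from the arithmetic–geometric mean inequality.

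Let $\bar x=\frac1d\sum_cx_c$, which is at most the error of any decoder. Each lower bound below is convex and non-increasing in $\bar x$. It therefore extends to randomized adaptors, by conditioning on the seed and applying Jensen's inequality.

**Proof of Theorem 3(a).** Put $\lambda=1/(2\epsilon)$ and $L=\frac12(H(w)-\ln\epsilon+1)$. For good $c$, the inequality $\ln y\le y-1$ gives
$$\tfrac12\big(H(w)-\ln(x_c+\kappa)\big)\ge L-\lambda(x_c+\kappa).$$
For any other $c$, condition (1) and $H(w)\le\ln N$ give $\lambda x_c\ge\lambda x_*\ge L$. So Proposition 6 yields
$$\frac1d\sum_iw_iH(M_i)\ge L-\lambda(\bar x+\kappa)-o(1).$$
Every $b\in\mathcal R_\zeta(\epsilon)$ therefore satisfies
$$(\ln2)\sum_iw_ib_i\ge\tfrac12\big(H(w)-\ln\epsilon\big)-\lambda\kappa-o(1).$$
Suppose $\epsilon'=\sum_i4^{-b_i}>\epsilon$, and choose $w_i=4^{-b_i}/\epsilon'$. The left side then equals $\frac12(H(w)-\ln\epsilon')$. This is a contradiction once $\kappa$ is small and $\zeta$ is large. $\square$

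**Proof of Theorem 3(b).** Take $w_i=1/N$, and let $c$ be active with $x_c>x_*$. By Lemma 2, for $u\le u_0$,
$$\frac1N\sum_i\big(a_i+\chi_i(u)\big)\le Q_c\Big(\frac{10}N+8u^2\Big).$$
For $u\le x_*/16$,
$$(1-x_c)\Big[u+Q_c\Big(\frac{10}N+8u^2\Big)\Big]\le\Big(1-\frac{x_*}2\Big)u+\frac{10}N.$$
For large $N$, Jensen's inequality now gives $\frac1N\sum_iJ_{i,c}\ge(1-x_c)\Lambda_N$, where
$$\Lambda_N=\frac12\int_{\tau/N}^{x_*/16}\frac{du}{(1-x_*/2)u+10/N}=\frac{\ln N-O(1)}{2-x_*}.$$
Since $1/\bar\epsilon_N\sim\ln N$, there is an absolute $N_0$ such that $\Lambda_N\ge1/(2\bar\epsilon_N)$ and $\bar\epsilon_N\le x_*$ for all $N\ge N_0$. For these $N$, the coordinate contributes at least $\Phi_N(x_c)\ge\Phi_N(x_c+\kappa)$ in Proposition 6.

A good coordinate contributes $\frac12\ln\frac N{x_c+\kappa}\ge\Phi_N(x_c+\kappa)$. An inactive coordinate has $\Phi_N(x_c+\kappa)=0$. By convexity,
$$\frac1{Nd}\sum_iH(M_i)\ge\Phi_N(\bar x+\kappa)-o(1).$$
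Let $\zeta\to\infty$ and then $\kappa\to0$. $\square$

**Proof of Theorem 3(c).** In this proof only, call $k$ high if $k\ge\sigma$. Since $N\ge3$, high degrees have $\theta_k\le2^{1-\sigma}=o(1)$. The decomposition (5) still exists, and by (3),
$$\sum_i\|A_i\|^2=Q-\delta+o(1),\qquad\text{where }\delta=\|r\|^2\le Q.$$
The function $L_i=\mathbb E[r\mid X_i]$ has only degrees below $\sigma$. By (F1), $\|\Pi_uL_i\|^2\le(u/\sigma)\|L_i\|^2=o(1)$.

We have $\Pi_u\xi=\Pi_u(A_i+T_ur+L_i)$ and $A_i\perp T_ur$. Lemma 1(b) therefore gives
$$\|\Pi_u\xi\|^2\le\|A_i\|^2+u\delta+o(1)\qquad(0<u\le v).$$
Apply Lemma 3 on $[\kappa,v]$, and then Jensen's inequality over $i$. Up to $o(1)$, each active coordinate contributes to $\frac1N\sum_iH(M_i)$ at least
$$\frac12\int_\kappa^1\frac{du}{u(1+\delta)+(Q-\delta)/N}=\frac\alpha2\ln\frac{1+y}{\kappa+y}\ge\frac\alpha2\ln\Big(1+\frac1{y+\kappa}\Big)-\kappa,$$
where $\alpha=1/(1+\delta)$ and $y=\alpha(Q-\delta)/N$.

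Define $x',x''$ by $\frac{x'}{1-x'}=Ny$ and $\frac{x''}{1-x''}=N(y+\kappa)$. Then $x''\le x'+N\kappa$ and $\alpha x'+1-\alpha=x_c$. Since $f_N(1)=0$, the contribution is at least
$$\alpha f_N(x'')+(1-\alpha)f_N(1)-\kappa\ge\Psi_N(x_c+N\kappa)-\kappa.$$
Inactive coordinates have $\Psi_N(x_c+N\kappa)=0$. Average over $c$, let $\zeta\to\infty$, and then let $\kappa\to0$. $\square$

## Appendix B: Proofs of Auxiliary Lemmas

We begin with a general entropy bound.

**Lemma 7 (Gaussian smoothing).** *Let $G\sim\mathcal N(0,\mathrm{diag}(s_c))$ with all $s_c\ge1/2$. Let the $Y_j$ be square-integrable vectors, independent of each other and of $G$. Let $\Gamma_j=\mathcal N(0,\mathrm{diag}(\eta_{j,c}))$ and $\nu_c=s_c+\sum_j\eta_{j,c}$. Then*
$$h\Big(G+\sum_jY_j\Big)\ge\sum_c\Big[\frac12\ln(2\pi\nu_c)+\frac{s_c+\sum_j\mathbb EY_{j,c}^2}{2\nu_c}\Big]-\sum_jW_2^2(Y_j,\Gamma_j).$$

*Proof.* Let $m_j=\mathbb EY_j$ and $Y_j^\circ=Y_j-m_j$. Entropy is invariant under translation, so the left side equals
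$$\sum_c\Big[\frac12\ln(2\pi\nu_c)+\frac{s_c+\sum_j(\mathbb EY_{j,c}^2-m_{j,c}^2)}{2\nu_c}\Big]-\mathrm{KL}\Big(G+\sum_jY_j^\circ\,\Big\|\,\mathcal N(0,\mathrm{diag}(\nu_c))\Big).$$
Couple each $Y_j^\circ$ optimally with $G_j'\sim\Gamma_j$, independently over $j$. By joint convexity, the divergence is at most
$$\frac{\mathbb E|\sum_j(Y_j^\circ-G_j')|^2}{2\min_cs_c}\le\sum_jW_2^2(Y_j^\circ,\Gamma_j).$$
The last step uses that the differences are independent and centered. Finally, $2\nu_c\ge1$ and $W_2^2(Y_j,\Gamma_j)=|m_j|^2+W_2^2(Y_j^\circ,\Gamma_j)$. $\square$

### B.1 Proof of Lemma 1

(a) By (2), the law of $X_{-i}$ given $(X_i,V_u)$ depends only on $V_u$. Hence $\Pi_u$ annihilates functions of $(V_u,X_{-i})$. For the same reason, $\mathbb E[\phi_c\mid X_i,V_u]$ depends only on $(M_i,V_u)$.

The vector $S-B_u$ is a function of $(V_u,X_{-i})$, and $\Pi_uB_{u,c}=B_{u,c}$. So $\Pi_uS_c=B_{u,c}$.

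Since $\mathbb E[B_u\mid X]=(u/v)B_v$ and $\xi_c\perp S_c$,
$$\langle B_{u,c},\Pi_u\xi_c\rangle=\langle B_{u,c},\xi_c\rangle=(u/v)\langle B_{v,c}-S_c,\xi_c\rangle=o(1).$$

(b) By symmetry, $\mathbb E[X_i\mid X_{-i}]$ is a multiple of $S-X_i$, and the multiple is nonzero because $\varrho\ne0$. So $(X_i,S)$ and $(X_i,B_v)$ determine each other. The bridge is independent of $X$, which proves the first claim.

Given $X_i$, the vectors $B_u$ and $B_v$ are jointly Gaussian with squared correlation
$$\frac{u(1-v/\sigma^2)}{v(1-u/\sigma^2)}\le\frac uv.$$
Apply (F1), conditionally on $X_i$, to the centered function $\mathbb E[f\mid X_i,S]-\mathbb E[f\mid X_i]$. $\square$

### B.2 Proof of Lemma 2

By (3) and (5),
$$Q\ge\sum_i\|A_i\|^2-\gamma+\|r\|^2=\sum_ia_i+\gamma+\|r\|^2.$$
Together with $a_i\ge0$, this gives the bounds on $\Delta$.

Put $r_0=\mathbb E[r\mid S]$ and $D_i=\mathbb E[r\mid X_i,S]-r_0$. Given $S$, the $D_i$ are centered functions of the vectors $G_i-\bar G$, whose pairwise correlation is $-1/(N-1)$. The argument for (3) applies, with coefficients $(N-1)^{1-k}\le1$ for $k\ge1$. It gives $\|\sum_iD_i\|^2\le2\sum_i\delta_i$. Since $\sum_i\delta_i=\langle r,\sum_iD_i\rangle$, Cauchy–Schwarz yields $\sum_i\delta_i\le2\|r\|^2\le2\Delta$.

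Both $\xi$ and the $A_j$ are orthogonal to affine functions of $S$. So $r_0$ has only degrees at least $2$. The vector $\mathbb E[S\mid X_i,V_u]=B_u+\mathbb E[S\mid V_u]$ has variance
$$u+\frac{(1/N-u)^2}{\sigma^2-u}=u+o(1)$$
per coordinate. By (F1), $\|T_ur_0\|\le(u+o(1))\|r_0\|$ and $\|\mathbb E[r_0\mid X_i]\|=o(1)$. By Lemma 1(b), $T_ur=T_uD_i+T_ur_0$, and so
$$\|T_ur\|^2\le4u\delta_i+2u^2\Delta+o(1).\tag{10}$$

The function $L_i=\mathbb E[r\mid X_i]=\mathbb E[D_i+r_0\mid X_i]$ has only low degrees, and $\|L_i\|^2\le\delta_i+o(1)$. On degree-$k$ functions of $X_i$, the projection $\Pi_u$ multiplies squared norms by $1-(1-u/\sigma^2)^k$. For low $k$ this is at most $10u$. Since $\Pi_ur=\Pi_u(T_ur+L_i)$,
$$\|\Pi_ur\|^2\le28u\delta_i+4u^2\Delta+o(1).\tag{11}$$
By Lemma 1(a), $\Pi_u\xi=A_i-P_uA_i+\Pi_ur$. Together with (11), this proves (7).

For (6), note that $A_i\perp r$. Also $P_uA_i\perp L_i$, because their degrees differ. Hence
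$$2\langle\Pi_uA_i,\Pi_ur\rangle=-2\langle P_uA_i,T_ur\rangle\le\tfrac12\ell_i(u)+2\|T_ur\|^2.$$
Combining this with $\|\Pi_uA_i\|^2=\|A_i\|^2-\ell_i(u)$, (10) and (11), we obtain
$$\|\Pi_u\xi\|^2\le\|A_i\|^2-\tfrac12\ell_i(u)+\chi_i(u)+o(1).$$
Finally, for high $k$ and $u\le1/8$, inequality (4) gives
$$(1-u/\sigma^2)^k\ge e^{-k/(4\sigma^2)}\ge e^{5/2}\theta_k\ge8\theta_k.$$
So $\ell_i(u)/4\ge2\gamma_i$, and (6) follows. $\square$

### B.3 Proof of Lemma 3

The view $V_u$ is a Gaussian observation of $X_i$ with signal-to-noise parameter $1/u-1/\sigma^2$. Write $I(M_i;V_u)=I(X_i;V_u)-I(X_i;V_u\mid M_i)$ and apply (F2) to both terms. The two mean squared errors differ by $\mathbb E|\mathbb E[B_u\mid M_i,V_u]|^2$. Therefore
$$I(M_i;V_t)-I(M_i;V_{t'})=\frac12\sum_c\int_t^{t'}\frac{\|\mathbb E[B_{u,c}\mid M_i,V_u]\|^2}{u^2}\,du.$$
For active $c$, Lemma 1(a) and Cauchy–Schwarz give
$$\|\mathbb E[B_{u,c}\mid M_i,V_u]\|^2\ge\frac{\langle B_{u,c},\Pi_u\phi_c\rangle^2}{\|\Pi_u\phi_c\|^2}=\frac{(u+o(1))^2}{u+\|\Pi_u\xi_c\|^2+o(1)}.$$
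The error terms are uniform because $u\ge t$. $\square$

### B.4 Proof of Lemma 4

Write $t=t_i$. For good $c$, define
$$Z_c=\Pi_t\xi_c-\beta_cB_{t,c}=\Pi_t\phi_c-(1+\beta_c)B_{t,c}.$$
Let $K=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z\mid M_i,V_t)\,\|\,\Gamma_i)$. By Lemma 1(a), given $(M_i,V_t)$ the vector $Z$ is a diagonal affine image of $B_{t,\mathcal G}=(B_{t,c})_{c\in\mathcal G}$. Thus
$$h(B_{t,\mathcal G}\mid M_i,V_t)=\sum_{c\in\mathcal G}\Big[\frac12\ln\frac{2\pi\eta_i}{(1+\beta)^2}+\frac{\|Z_c\|^2}{2\eta_i}\Big]-K.$$
All terms are finite because $H(M_i)<\infty$.

Since $\beta^2t=\eta_i-q_i$, Lemma 1(a) gives $\|Z_c\|^2=\|\Pi_t\xi_c\|^2+\eta_i-q_i+o(1)$. Subtract the last display from $h(B_{t,\mathcal G}\mid V_t)=\frac{|\mathcal G|}2\ln(2\pi et)$ and use (6). This gives
$$I(M_i;X_i\mid V_t)\ge K+\sum_{c\in\mathcal G}\Big[\frac12\ln\frac{t+q_i}{q_i}+\frac{q_i-a_i}{2\eta_i}+\frac{\ell_i(t)}{8\eta_i}-\frac{\chi_i(t)}{2\eta_i}\Big]-o(1)d.\tag{12}$$

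Next, $Y_{i,c}-Z_c=A_{i,c}-\Pi_t\xi_c$. The triangle inequality for $W_2$, (F3) and (7) give
$$\mathcal W_i\le4\big(\max_c\eta_{i,c}\big)K+2\,\mathbb E|Y_i-Z|^2\le w_iK+4\sum_{c\in\mathcal G}\big(\ell_i(t)+\chi_i(t)\big)+o(1)d.$$
Multiply (12) by $w_i$ and substitute the resulting lower bound on $w_iK$. The coefficient of $\ell_i(t)$ is $w_i/(8\eta_i)-4\ge0$. The coefficient of $-\chi_i(t)$ is $w_i/(2\eta_i)+4\le1/\bar Q$. $\square$

### B.5 Proof of Lemma 5

We construct a vector $U$ that contains the other nodes' quantization errors. It has large entropy given $M_{-i}$, but it is well predicted from $M$.

**Construction.** Per coordinate, the covariance matrix of $X_{-i}$ has least eigenvalue at least $\zeta^2/N\ge1$. On an auxiliary probability space, we can therefore write
$$X_j=\Omega_j+\tilde B_j\qquad(j\ne i).$$
Here the $\tilde B_j\sim\mathcal N(0,t_jI)$ are independent of each other and of the Gaussian family $\Omega=(\Omega_j)_{j\ne i}$, and the coordinates are i.i.d.

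Let $R_j=\mathbb E[\tilde B_j\mid X_{-i}]$. This is a linear function of $X_{-i}$, and $\|R_{j,c}\|^2\le N/\zeta^2=o(1)$.

On the original space, put $S'=B_v-B_{u_0}$ and
$$U_c=S_c'+\sum_{j\ne i}(A_{j,c}-\beta_cR_{j,c})\qquad(c\in\mathcal G).$$
The vector $S'$ is $\mathcal N(0,(v-u_0)I)$ and independent of $X_{-i}$. Both $S'$ and $U$ are functions of $(V_{u_0},X_{-i})$. By (2),
$$I(M_i;V_{u_0})=I(M_i;V_{u_0},X_{-i})\ge I(M_i;U\mid M_{-i})=h(U\mid M_{-i})-h(U\mid M).\tag{13}$$
Write $n_c=1-u_0+\sum_{j\ne i}\|A_{j,c}\|^2$.

**The entropy given $M_{-i}$.** This depends only on the law of $(S',X_{-i})$, so we may compute it on the auxiliary space. The variables
$$F_c=\beta_c\sum_{j\ne i}(\tilde B_{j,c}-R_{j,c})$$
are Gaussian, independent over $c$, and independent of $X_{-i}$. Their variances equal $\beta_c^2\sum_{j\ne i}t_j+o(1)$ and are at most $\tau$.

We may thus realize $S_c'=S_c''-F_c$, where $S''$ is a centered Gaussian vector independent of $(\Omega,\tilde B)$. Its coordinates are independent, with variances $s_c=v-u_0-\mathrm{Var}\,F_c\ge1/2$. Then
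$$U=S''+\sum_{j\ne i}\tilde Y_j,\qquad\tilde Y_{j,c}=A_{j,c}-\beta_c\tilde B_{j,c}.$$

Given $\Omega$, the pairs $(\tilde Y_j,M_j)$ are independent. So the $\tilde Y_j$ are independent given $(\Omega,M_{-i})$, and the conditional law of $\tilde Y_j$ depends only on $(\Omega_j,M_j)$. Moreover, $(X_j,\Omega_j)$ has the same law as node $j$'s pair $(X_j,V_{t_j})$. The mean squared $W_2$ distance from this conditional law to $\Gamma_j$ is therefore $\mathcal W_j$.

By orthogonality of degrees, $\|\tilde Y_{j,c}\|^2=\|A_{j,c}\|^2+\beta_c^2t_j$. Hence $s_c+\sum_{j\ne i}\|\tilde Y_{j,c}\|^2=n_c+o(1)$. Apply Lemma 7 conditionally, take expectations, and use $\ln\nu+n/\nu\ge\ln n+1$. We obtain
$$h(U\mid M_{-i})\ge h(U\mid M_{-i},\Omega)\ge\sum_{c\in\mathcal G}\frac12\ln(2\pi e\,n_c)-\sum_{j\ne i}\mathcal W_j-o(1)d.\tag{14}$$

**The entropy given $M$.** Return to the original space and fix a good coordinate. We have
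$$\langle S_c',\phi_c\rangle=(1-u_0/v)\langle B_{v,c},\phi_c\rangle=1-u_0+o(1).$$
Each $A_j$ is orthogonal to $S_c$ and to $r$. So (3) gives
$$\|U_c\|^2\le n+\gamma+o(1),\qquad\langle U_c,\phi_c\rangle\ge n-\gamma-o(1).$$
Also $7/8\le n\le7/8+Q+\gamma\le1+Q$. With $\alpha=n/(1+Q)\le1$,
$$\|U_c-\alpha\phi_c\|^2\le n(1-\alpha)+3\gamma+o(1).$$
Now
$$(1+Q)(1-\alpha)=u_0+Q-\sum_{j\ne i}\|A_j\|^2\le u_0+a_i+\Delta,\qquad\frac{3\gamma(1+Q)}n\le4\Delta.$$
Since $\phi_c$ is a function of $M$, the Gaussian maximum-entropy bound gives
$$h(U\mid M)\le\sum_{c\in\mathcal G}\frac12\ln\Big(2\pi e\,n_c\,\frac{u_0+a_i+5\Delta}{1+Q}\Big)+o(1)d.\tag{15}$$
Finally, $\frac12\ln(u_0+a_i+5\Delta)\le\frac12\ln(u_0+a_i)+20\Delta$. Substituting (14) and (15) into (13) proves the lemma. $\square$
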